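\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\A}{\mathcal A}
\newcommand{\calS}{\mathcal S}
\newcommand{\calO}{\mathcal O}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\Scom}{\mathcal S^{\texttt C}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\pucrl}{\textsc{PUCRL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Near Optimal Exploration-Exploitation in Every Weakly-Communicating POMDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

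\begin{abstract}
The state space chosen by a designer may leave out part of the true state (e.g., the speed in mountain car). The learner then faces a partially observable Markov decision process (POMDP). Without resets, existing regret bounds for this problem rely on assumptions such as full-rank observations and mixing under every policy. We show that these assumptions are not needed. We introduce \pucrl, an algorithm whose regret against the optimal history-dependent policy is $\wt O(\sqrt T)$ in \emph{every} finite weakly-communicating POMDP with observed rewards, up to a constant that depends on the POMDP. It uses a single trajectory and no prior knowledge, not even the number of hidden states. No assumption on the bias function is needed either: we prove that every such POMDP has a policy whose expected reward over $T$ steps is within $O(\ln^2T)$ of $T$ times the optimal gain, from any hidden state and after any history. Finally, we show that the exponent $1/2$ cannot be improved. While every communicating MDP can be learnt with logarithmic regret, no algorithm attains a rate $o(\sqrt T)$ in every POMDP with two hidden states, even with problem-dependent constants.
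\end{abstract}

\section{Introduction}

In infinite-horizon average-reward reinforcement learning (RL), an agent follows one trajectory in an unknown environment and is charged for the reward it loses compared to the optimal gain. When the environment is a communicating Markov decision process (MDP), optimism in face of uncertainty keeps this \emph{regret} of order $\sqrt T$~\citep{jaksch}. Fruit, Pirotta and Lazaric~\citep{tucrl} observed that such a guarantee hides a strong form of prior knowledge, because someone must first design a correct state space. They showed how to learn when the designer includes \emph{too many} states, and asked whether one can also handle transient initial states and scale with the bias span without knowing it. Both questions now have positive answers~\citep{boone,zamir}. The opposite design error, including \emph{too few} states, is much less understood.

\textbf{Hidden states and misspecified state spaces.}
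The position of the mountain car does not determine its speed, and one frame of Breakout does not show where the ball is going. Merging states in this way turns an MDP into a POMDP. Selecting among candidate state representations~\citep{maillard} does not solve the problem, since a POMDP may have no finite Markov representation that can be computed from the history.

Even-Dar, Kakade and Mansour~\citep{ekm} proved that the optimal gain can be reached asymptotically as soon as the hidden states communicate. Their convergence time is exponential in the horizon needed to evaluate a near-optimal policy. Polynomial rates were later obtained under further assumptions. Azizzadenesheli et al.~\citep{aziz} obtain $\wt O(\sqrt T)$ regret against \emph{memoryless} policies in ergodic POMDPs with full-rank observations. Against the optimal policy, Xiong et al.~\citep{xiong} obtain $\wt O(T^{2/3})$ and Russo et al.~\citep{russo1,russo2} obtain $\wt O(\sqrt T)$, when observations have full rank and all transition probabilities are bounded away from zero. The Bayesian $\wt O(T^{2/3})$ bound of~\citep{jjn} assumes a bounded bias and accurate estimation. In the episodic setting, mixing is not needed and observability suffices~\citep{omle}, but the analysis relies on resets.

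Two obstacles appear when these assumptions are dropped. The first is statistical. Good policies may never take the actions that reveal the hidden state, so information has to be bought, which usually leads to $T^{2/3}$ regret~\citep{chen}. The second concerns planning. The long-run value of a general POMDP exists~\citep{rsv}, but it cannot be approximated by any algorithm~\citep{madani}. It is therefore unclear that $\sqrt T$ regret is possible even when the model is \emph{known}.

In this paper, we remove both obstacles. We present \pucrl, which has $\wt O(\sqrt T)$ regret in every finite weakly-communicating POMDP (Sec.~\ref{sec:alg}). The observations may be arbitrarily aliased, the dynamics may be periodic, and the initial state may be transient. The analysis has two parts. First, \pucrl\ competes with any policy that earns its gain \emph{steadily}, with an explicit polynomial dependence on the problem parameters. Second, a steady policy with optimal gain always exists (Sec.~\ref{sec:steady}). We then show that no rate $o(\sqrt T)$ can be attained on all instances (Sec.~\ref{sec:lower}). To our knowledge, no regret bound $T^{1-c}$ with a universal $c>0$ was previously known at this level of generality.

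These results concern the dependence on $T$. The constant can be exponential in the number of hidden states, which is unavoidable~\citep{kal}, and \pucrl\ is not computationally efficient.

\section{Preliminaries}\label{sec:prelim}

A finite POMDP $M$ has hidden states $\calS$, actions $\A$ and observations $\calO$. A \emph{letter} is a pair $z=(a,o)\in\calZ:=\A\times\calO$. We write $A=|\A|$ and $Z=|\calZ|\ge2$. The matrix entry $B_z(s,s')$ is the probability that action $a$ in state $s$ produces observation $o$ and next state $s'$. For a word $w=z_1\cdots z_n$ we set $B_w=B_{z_1}\cdots B_{z_n}$. Distributions over states are row vectors and $\one$ is the all-ones column. The agent sees its rewards: they are part of the observation, and the reward of a step is a known function $r(z)\in[0,1]$.

A policy $\pi$ maps words to distributions over actions, and $\pi_w$ is its continuation after $w$. We write $\E^\pi_s$ for the expectation when $\pi$ is started in hidden state $s$. The \emph{underlying MDP} is the one obtained by revealing the state.

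\begin{assumption}\label{asm}
The part of the underlying MDP that is reachable from the initial state $s_1$ is weakly communicating. That is, it consists of a closed communicating set $\Scom$ and of states that are transient under all policies.
\end{assumption}

Let $D$ be the largest expected number of steps (at least one) that uniformly random actions take to lead from a reachable state to a given state of $\Scom$. From now on, all matrices are restricted to $\Scom$ and $S:=|\Scom|$. The sequence $V_n:=\max_{s\in\Scom,\pi}\E_s^\pi[\sum_{t=1}^nr_t]$ is subadditive, so the \emph{optimal gain}
\[
g^*:=\lim_{n\to\infty}V_n/n=\inf_nV_n/n
\]
exists. The expected time spent outside $\Scom$ is bounded, so no policy has a larger gain from $s_1$.

\textbf{Learning problem.}
The learner knows only $\A$, $\calO$, $r$ and the horizon $T$. Knowledge of $T$ can be removed by restarting at powers of two. The regret of an algorithm $\mathfrak A$ is $\Delta(\mathfrak A,T)=Tg^*-\sum_{t=1}^Tr_t$.

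\textbf{Steady policies.}
For $g\in[0,1]$ and $H\ge1$, a policy $\pi$ is \emph{$(g,H,T)$-steady} if
\begin{equation}\label{eq:steady}
\Big|\E_s^{\pi_w}\Big[\sum_{t=1}^n(r_t-g)\Big]\Big|\le H\qquad\text{for all words }w,\text{ all }s\in\Scom\text{ and all }n\le T.
\end{equation}
Thus $\pi$ must recover even from a hidden state that its history rules out. This strengthens the reward averaging time of~\citep{dong}. In a fully observed MDP with optimal bias $h^*$, one can take $g=g^*$ and $H=1+sp\{h^*\}$.

\textbf{Predictive states.}
We use the standard linear representation of a POMDP~\citep{psr,hkz}. Let $u$ be the stationary distribution of the irreducible matrix $A^{-1}\sum_zB_z$. Let $W$ be the span of the rows $uB_w$ and $U$ the span of the columns $B_w\one$, over all words $w$. For $m\ge1$ and words $w\in\calZ^m$, define
\[
G(w,\cdot)=A^{-m}uB_w,\qquad F(\cdot,w)=A^{-m}B_w\one,\qquad \Sigma=GF,\qquad \Sigma_z=GB_zF.
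\]
The matrix $\Sigma$ is the joint law of $m$ past and $m$ future letters under uniform actions. The \emph{window} of $M$ is the smallest $m$ for which the rank of $\Sigma$ equals the rank of the bilinear form $(v,h)\mapsto vh$ on $W\times U$. For this $m$, let $\sigma$ be the smallest non-zero singular value of $\Sigma$, and let $\theta^*_z:=\Sigma^+\Sigma_z$, where $\Sigma^+$ is the pseudo-inverse. We view $\theta^*=(\theta^*_z)_z$ as a vector of dimension $d=Z^{2m+1}$.

\begin{lemma}\label{lem:psr}
The window exists and $m\le S$. For all $v\in W$ and $h\in U$ we have $vF\Sigma^+Gh=vh$. In particular, $vF\theta_z^*=vB_zF$.
\end{lemma}

The \emph{predictive state} of a belief $b$ is $q=bF$, the law of the next $m$ letters under uniform actions.

\textbf{Multi-chain POMDPs.}
Without Asm.~\ref{asm}, the first action may be irreversible and sublinear regret is impossible in general. The random warm-up of \pucrl\ still ends in some closed communicating set with high probability. Conditioning on that set, our analysis bounds the regret with respect to its optimal gain.

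\section{Probed Upper-Confidence for Reinforcement Learning (\pucrl)}\label{sec:alg}

A learner that aims at $\sqrt T$ regret can afford about $\sqrt T$ exploratory steps. These locate $\theta^*$ only up to $T^{-1/4}$, which is too coarse to plan with. \pucrl\ obtains the missing accuracy from the rewards collected while exploiting. The reward of an episode is a precise \emph{linear} measurement of $\theta^*$, taken in a direction that depends on the unobserved beliefs. Rare \emph{probes} estimate this direction up to $T^{-1/4}$ per step, and the two errors enter only through their product. Throughout, we set
\[
T_0=\lceil\sqrt T\rceil,\qquad \lambda=T^{-1/4},\qquad \rho=T^{-1/2},\qquad \nu(n)=\sqrt{n+\sqrt T}.
\]

Since the complexity of $M$ is unknown, \pucrl\ considers several \emph{levels}. A level is a pair of positive integers $(m,\kappa)$ with $Z^{2m+1}\le\kappa\le T^{1/40}$. Its penalty is $\pen(\kappa)=\kappa^{15}/\sqrt T$.

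The warm-up plays $3T_0$ uniform actions. For each window $m$ that appears in a level and all $w,w'\in\calZ^m$, let $\wh\Sigma(w,w')$ be the fraction of times in $\{T_0+1,\dots,2T_0\}$ at which the word $ww'$ starts. Let $\wh\Sigma_z(w,w')$ be $A$ times the same fraction for $wzw'$. The initial estimate for this window is
\begin{equation}\label{eq:est}
\wh\theta_z=(\wh\Sigma^\top\wh\Sigma+\lambda I)^{-1}\wh\Sigma^\top\wh\Sigma_z .
\end{equation}

Consider a tuple $\theta=(\theta_z)_z$ of $Z^m\times Z^m$ matrices, a policy $\pi$ of horizon $T$, and a promised gain $g\in[0,1]$. They define vectors $\alpha_w\in\R^{Z^m}$ by $\alpha_w=0$ for $|w|=T$ and, for shorter words and $z=(a,o)$,
\begin{equation}\label{eq:alpha}
\psi_w(z)=\pi(a|w)\big((r(z)-g)\one+\alpha_{wz}\big),\qquad \alpha_w=\sum_z\theta_z\psi_w(z).
\end{equation}
The triple $(\theta,\pi,g)$ is a \emph{candidate} of level $(m,\kappa)$ if $\|\theta-\wh\theta\|_2\le\kappa\lambda$ and $\|\alpha_w\|_\infty\le\kappa-1$ for all $w$. We do not require $\theta$ to come from a POMDP. For a row vector $q$, let $q\otimes\psi_w$ be the vector defined by $\langle q\otimes\psi_w,\theta'\rangle=\sum_zq\,\theta'_z\psi_w(z)$ for all $\theta'$.

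Each episode $j$ runs one candidate $(\theta_j,\pi_j,g_j)$. It records a number of moves $n_j$, a reward shortfall $y_j$ and an estimated direction $\wh x_j$ (Fig.~\ref{fig:alg}). A candidate $(\theta,\pi,g)$ is \emph{consistent} if
\begin{equation}\label{eq:cons}
\big|y_j+\langle\wh x_j,\theta-\theta_j\rangle\big|\le3\kappa^4\nu(n_j)\quad\text{for all earlier episodes $j$ of the same level.}
\end{equation}
The consistent candidates of a level form a compact set, so the maximum in step~1 is attained.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
\textbf{Input:} $T$, $\A$, $\calO$, $r$. The algorithm halts after $T$ steps.

\textbf{Warm-up:} Play $3T_0$ uniform actions and compute the estimates~\eqref{eq:est}.

\textbf{For} episodes $k=1,2,\dots$ \textbf{do}
\begin{enumerate}[leftmargin=5mm,itemsep=0mm,topsep=1mm]
\item Among the levels $(m,\kappa)$ used fewer than $\kappa^2$ times, choose a consistent candidate $(\theta_k,\pi_k,g_k)$ that maximizes $g_k-\pen(\kappa)$. If there is none, play uniformly until the end.
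\item Set $w$ to the empty word, $n_k=0$, $y_k=0$ and $\wh x_k=0$.
\item \textbf{While} $y_k<\kappa^5\nu(n_k)$, increase $n_k$ by one and make one of two \emph{moves}:
\begin{enumerate}[leftmargin=5mm,itemsep=0mm]
\item With probability $\rho$, \emph{probe}: play $m$ uniform actions, let $e$ be the indicator vector of the resulting word, and add $\frac{1-\rho}{\rho}\,e\otimes\psi_w$ to $\wh x_k$. Leave $w$ unchanged.
\item Otherwise, \emph{play}: draw $a\sim\pi_k(\cdot|w)$, observe $o$, add $g_k-r(a,o)$ to $y_k$, and append $(a,o)$ to $w$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{\pucrl\ algorithm.}\label{fig:alg}
\end{figure}

Several ingredients have precedents. Penalized optimism comes from \textsc{Regal}~\citep{regal}, and stopping when the promised reward fails to arrive comes from~\citep{maillard}. Localizing first and then solving a linear problem is used for low-rank bandits~\citep{jun}. Products of $T^{-1/4}$ errors are familiar from doubly robust estimation~\citep{dml}, and our count of episodes is a volume argument in the style of~\citep{olive}.

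\subsection{Analysis of \pucrl}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every finite POMDP $M$ satisfying Asm.~\ref{asm}, there is a constant $C_M$ such that for all $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta(\pucrl,T)\le C_M\sqrt T\,\ln^{60}(2T/\delta).
\]
\end{theorem}

It follows by combining Thm.~\ref{thm:steady} in Sec.~\ref{sec:steady} with an explicit bound against any steady policy.

\begin{theorem}\label{thm:oracle}
There is a numerical constant $c_0$ with the following property. Let $M$ satisfy Asm.~\ref{asm} and admit a $(g,H,T)$-steady policy. Let $\iota=\ln(2dDT/\delta)$ and $\kappa_*=\lceil c_0\,d^3D^2\sigma^{-3}H\iota\rceil$. With probability at least $1-\delta$, the rewards of \pucrl\ satisfy
\[
Tg-\sum_{t=1}^Tr_t\le\kappa_*^{20}\sqrt T .
\]
\end{theorem}

The algorithm knows none of $d$, $D$, $\sigma$ and $H$, and the bound involves no gap between policies. We have not tried to optimize the exponents of these parameters. The $T^{2/3}$ lower bound of~\citep{chen} is not contradicted, since it is a worst case over instances that change with $T$ and places no lower bound on $\sigma$.

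We now outline the proof, which is completed in App.~\ref{app:regret}. Let $m$ be the window of $M$. We may assume that $(m,\kappa_*)$ is a level, which we call the \emph{true level}. By a change of measure, we may also assume that $s_{T_0+1}\sim u$, so that all later beliefs lie in $W$. The next three lemmas are stated under these conventions.

\textbf{Localization.}
The regularization in~\eqref{eq:est} makes it unnecessary to know the rank of $\Sigma$.

\begin{lemma}\label{lem:loc}
With probability at least $1-\delta/(6D)$, we have $\|\wh\theta-\theta^*\|_2\le\kappa_*\lambda$.
\end{lemma}

\textbf{Per-episode regret.}
In an episode $k$ of the true level, let $q_i$ be the true predictive state and $w_i$ the word held by the algorithm before move $i$. Define $x_k=(1-\rho)\sum_{i\le n_k}q_i\otimes\psi_{w_i}$. The algorithm never tracks $q_i$, so we do not need any filter to be stable.

\begin{lemma}\label{lem:meas}
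With probability at least $1-\delta/(6D)$, all completed episodes of the true level satisfy
\[
\big|y_k-\langle x_k,\theta_k-\theta^*\rangle\big|\le\kappa_*^3\,\nu(n_k)\qquad\text{and}\qquad\lambda\|\wh x_k-x_k\|_2\le\kappa_*^3\,\nu(n_k).
\]
\end{lemma}

\textbf{Optimism.}
An episode ends only when $\theta_k$ is wrong in the direction $x_k$, and~\eqref{eq:cons} forces all later candidates to be much more accurate in that direction. This cannot happen often in dimension $d$.

\begin{lemma}\label{lem:count}
On the events of Lem.~\ref{lem:loc} and~\ref{lem:meas}, fewer than $\kappa_*^2$ episodes of the true level are completed, and every episode $k$, of any level $(m_k,\kappa_k)$, has $g_k-\pen(\kappa_k)\ge g-\pen(\kappa_*)$.
\end{lemma}

The other levels may be misspecified. This does no harm, because the stopping rule and the cap on the number of episodes bound their cost deterministically.

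\section{Steady optimal policies}\label{sec:steady}

In MDPs, the bias span is finite simply because there are finitely many states. In POMDPs, the bias is a function on a continuum of beliefs and its boundedness is usually assumed or derived from mixing. The next theorem provides a substitute that always holds.

\begin{theorem}\label{thm:steady}
For every finite POMDP $M$ satisfying Asm.~\ref{asm}, there is a constant $C'_M$ such that a $(g^*,C'_M\ln^2T,T)$-steady policy exists for every $T\ge2$.
\end{theorem}

The proof is in App.~\ref{app:steady}. The danger is a wrong belief whose effect on each observation is very small. Such an error takes a long time to detect and can be costly in total. Observability excludes this by making the filter forget its prior~\citep{gmr}. Without observability, we avoid it by choosing the right optimal behaviour.

\textbf{Maximal blindness.}
As in~\citep{vz,csz}, we study stationary processes of beliefs. Along such a process, some perturbations of the belief may persist forever. We show that these have \emph{exactly} no effect on the law of the observations, and hence none on the rewards. Among all stationary processes with gain $g^*$, we pick one for which the persistent subspace has the largest dimension. Every other perturbation then contracts at a uniform rate during stretches with near-optimal reward. Otherwise, a limit of such stretches would be an optimal process with one more persistent direction.

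\textbf{Bounded surplus.}
Contraction allows a planner to \emph{enter} this process in $O(\ln T)$ expected steps. It takes a short random walk, pretends that the process has begun, and retries until the observations certify that its initial error has vanished. Consequently, no stretch of the process can exceed the optimal gain by more than $O(\ln T)$ in expectation, since repeating that stretch would beat $g^*$. An optimal stopping argument turns this upper bound into a two-sided one.

The constant $C'_M$ comes from compactness and is not explicit. Still, Thm.~\ref{thm:steady} implies that $g^*$ can be approximated by an algorithm, in contrast with general POMDPs~\citep{madani}. Indeed, $g^*$ lies between $\frac1n\max_\pi\min_s\E_s^\pi[\sum_{t\le n}r_t]$ and $V_n/n$, and both sides converge to it.

\section{Exploration-exploitation dilemma with hidden states}\label{sec:lower}

Thm.~\ref{thm:main} has a problem-dependent constant, so minimax lower bounds do not show that its rate is tight. In every communicating MDP, the expected regret can in fact be made $O(\ln T)$~\citep{jaksch}. For weakly-communicating MDPs, \citep{tucrl} showed that logarithmic regret conflicts with a polynomial learning time. With hidden states, even an arbitrarily long learning time does not help.

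\begin{example}\label{ex}
For $\vartheta\in[1/4,3/4]$, the POMDP $M_\vartheta$ has states $\{0,1\}$, initial state $0$, actions $\{a,b\}$ and observations $\{0,1,\texttt{win},\texttt{lose}\}$. Only \texttt{win} is rewarded, with reward $1$. At each step, one of three events occurs, each with probability $1/3$.
\begin{itemize}[nosep]
\item Digit $i\in\{0,1\}$ (two events): the agent observes $i$, and the state is replaced by $i$ with probability $1/2$.
\item Payout: under $a$ the agent wins if the state is $1$, and under $b$ it wins with probability $\vartheta$. The state is then set to $0$.
\end{itemize}
The underlying MDP is communicating.
\end{example}

\begin{theorem}\label{thm:lower}
Let $f:\mathbb N\to[1,\infty)$ satisfy $f(T)=o(\sqrt T)$. For any learning algorithms $(\mathfrak A_T)_T$, there is a fixed $\vartheta$ such that, in $M_\vartheta$,
\[
\sup_T\ \E[\Delta(\mathfrak A_T,T)]/f(T)=+\infty.
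\]
\end{theorem}

The belief in Ex.~\ref{ex} visits every dyadic number in $[0,1)$ with positive frequency, and the best action depends on whether it exceeds $\vartheta$. The values of $\vartheta$ at which two policies tie are therefore dense, and a single $\vartheta$ can be close to a tie at infinitely many scales. This is an individual lower bound in the sense of~\citep{antos}, and it is proved in App.~\ref{app:lower}.

\section{Conclusion}

We showed that a single algorithm with no prior knowledge achieves $\wt O(\sqrt T)$ regret in every finite weakly-communicating POMDP, and that this rate is optimal up to logarithmic factors. Observability and mixing can thus improve the constant, but they are not needed for the rate. We leave three questions open: \textbf{1)} finding an explicit bound on $C'_M$, and deciding whether the factor $\ln^2T$ in Thm.~\ref{thm:steady} is necessary; \textbf{2)} determining the minimax regret when only the number of hidden states and $H$ are bounded; \textbf{3)} implementing \pucrl\ with an ordinary planning oracle.

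\appendix

\section{Regret of \pucrl}\label{app:regret}

\subsection{Predictive states (Lem.~\ref{lem:psr})}

The spans of $\{uB_w:|w|\le j\}$ increase with $j$ and are constant once two consecutive ones agree. They therefore equal $W$ for $j\ge S-1$, and the same holds for $U$. Since $u=A^{-1}\sum_zuB_z$ and $\one=A^{-1}\sum_zB_z\one$, words of length exactly $j$ span the same spaces as words of length at most $j$. For $m=S$, the rows of $G$ thus span $W$ and the columns of $F$ span $U$. Hence the window is at most $S$.

Let $m$ be the window. By the rank condition, any $v\in W$ and $h\in U$ can be written as $v=cG+v_0$ and $h=Fc'+h_0$, where $v_0U=0$ and $Wh_0=0$. Then $vF=c\Sigma$ and $Gh=\Sigma c'$, so $vF\Sigma^+Gh=c\Sigma c'=vh$. The last claim follows by taking for $h$ the columns of $B_zF$. \qed

\subsection{Reductions}

In the rest of this appendix, $m$ is the window, $N=Z^m$ and $\kappa=\kappa_*$. The letter $c$ denotes numerical constants that do not depend on $c_0$, and $c_0$ is taken large enough.

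If $\kappa>T^{1/40}$, then $T\le\kappa^{20}\sqrt T$ and Thm.~\ref{thm:oracle} is trivial. Otherwise $(m,\kappa)$ is a level, because $\kappa\ge d$. By Markov's inequality, every $\lceil2D\rceil$ uniform steps reach $\Scom$ with probability at least $1/2$. Since $T_0\ge\kappa\ge c_0D\iota$, we have $s_{T_0+1}\in\Scom$ with probability at least $1-\delta/2$.

The algorithm ignores its first $T_0$ observations. Moreover, $u(s)\ge1/D$ for all $s\in\Scom$, as $1/u(s)$ is an expected return time. It therefore suffices to bound the regret of the remaining steps when $s_{T_0+1}\sim u$, with failure probability $\delta/(2D)$. After the letters $w$ observed since that time, the belief is $uB_w/(uB_w\one)\in W$.

\subsection{Localization (Lem.~\ref{lem:loc})}

Fix a word $w$ of length $2m$ or $2m+1$. Let $I_t$ indicate that $w$ starts at time $t$, and let $f=A^{-|w|}B_w\one$. Along each residue class modulo $|w|$, the variables $I_t-f(s_t)$ are martingale differences.

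Let $\bar B=A^{-1}\sum_zB_z$. The Poisson equation $h-\bar Bh=f-(uf)\one$ has a solution with $\|h\|_\infty\le D$, namely the expected sum of $f(s_t)-uf$ before hitting a fixed state. So $\sum_t(f(s_t)-uf)$ is a martingale with increments at most $2D$, plus a term at most $2D$.

By Azuma's inequality and a union bound over at most $2d$ words, all the empirical fractions are within $c(m+D)\sqrt{\iota/T_0}$ of their stationary values, with probability at least $1-\delta/(6D)$. In spectral norm, this gives
\[
\|\wh\Sigma-\Sigma\|,\ \|\wh\Sigma_z-\Sigma_z\|\le\gamma\lambda,\qquad\gamma:=cAN(m+D)\sqrt\iota\ge1 .
\]
We have $\gamma\lambda\le\sigma/2$, because $2\gamma/\sigma\le\kappa\le1/\lambda$. The entries of $\Sigma$ and $\Sigma_z$ are non-negative and sum to at most one, so $\sigma\le1$ and $\|\theta^*_z\|\le1/\sigma$.

Let $R=(\wh\Sigma^\top\wh\Sigma+\lambda I)^{-1}$. By Weyl's inequality, each singular value $\varsigma$ of $\wh\Sigma$ is at most $\gamma\lambda$ or at least $\sigma/2$. Hence $\|R\wh\Sigma^\top\|=\max_\varsigma\varsigma/(\varsigma^2+\lambda)\le2\gamma/\sigma$. Now write
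\[
\wh\theta_z-\theta^*_z=R\wh\Sigma^\top(\wh\Sigma_z-\wh\Sigma\theta_z^*)-\lambda R\theta_z^* .
\]
Lem.~\ref{lem:psr} gives $\Sigma\theta_z^*=\Sigma_z$, so the first term has norm at most $4\gamma^2\lambda/\sigma^2$. For the second, $\theta_z^*=\Sigma^\top Y$ with $Y=(\Sigma^+)^\top\theta^*_z$ and $\|Y\|\le\sigma^{-2}$. Since $\|\lambda R\|\le1$,
\[
\|\lambda R\theta^*_z\|\le\big(\lambda\|R\wh\Sigma^\top\|+\|\Sigma-\wh\Sigma\|\big)\|Y\|\le3\gamma\lambda/\sigma^3 .
\]
Altogether, $\|\wh\theta-\theta^*\|_2\le7\sqrt{ZN}\gamma^2\lambda/\sigma^3\le c\,d^3D^2\iota\lambda/\sigma^3\le\kappa\lambda$. \qed

\subsection{Episodes as linear measurements (Lem.~\ref{lem:meas})}

Fix an episode $k$ of the true level. Let $b_i$ be the belief before move $i$, so that $q_i=b_iF$. Set $\Psi_i=q_i\alpha_{w_i}$, which satisfies $|\Psi_i|\le\kappa-1$. Given the past and given that move $i$ is a play with reward $r_i$, the identity $F\one=\one$ and Lem.~\ref{lem:psr} yield
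\[
\E[r_i-g_k+\Psi_{i+1}]=\sum_zb_iB_zF\psi_{w_i}(z)=\langle q_i\otimes\psi_{w_i},\theta^*\rangle .
\]
By~\eqref{eq:alpha}, $\Psi_i=\langle q_i\otimes\psi_{w_i},\theta_k\rangle$. Therefore, as the episode proceeds,
\[
\sum_{i\text{ is a play}}(r_i-g_k+\Psi_{i+1}-\Psi_i)+\langle x_k,\theta_k-\theta^*\rangle
\]
is a martingale with increments at most $4\kappa$. The terms $\Psi_{i+1}-\Psi_i$ telescope between probes. Their sum is thus at most $2\kappa(1+P_k)$ in absolute value, where $P_k$ is the number of probes in the episode.

In a probe, the indicator vector $e$ has conditional mean $q_i$. So each coordinate of $\wh x_k-x_k$ is a martingale, with increments at most $\kappa/\rho$ and conditional variances at most $\kappa^2/\rho$.

Extend these martingales by zero increments after the episode. We apply the inequalities of Azuma and Bernstein--Freedman, with a union bound over the $\kappa^2$ possible episodes, all lengths $n\le T$ and the $d$ coordinates. With probability at least $1-\delta/(6D)$, we get $P_k\le2\rho n_k+c\iota$ and
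\begin{align*}
|y_k-\langle x_k,\theta_k-\theta^*\rangle|&\le2\kappa(1+P_k)+c\kappa\sqrt{n_k\iota},\\
\|\wh x_k-x_k\|_2&\le c\kappa\sqrt d\,\big(\sqrt{n_k\iota/\rho}+\iota/\rho\big).
\end{align*}
We have $\rho n_k\le\nu(n_k)$, $\lambda/\sqrt\rho=1$ and $\lambda/\rho\le\nu(n_k)$. The lemma follows from $d\le\kappa$ and $c_0\iota\le\kappa$. \qed

\subsection{Optimism and number of episodes (Lem.~\ref{lem:count})}

Let $\pi$ be $(g,H,T)$-steady and let $h_w(s)=\E_s^{\pi_w}[\sum_{t=1}^{T-|w|}(r_t-g)]$. Then
\[
h_w=\sum_{z=(a,o)}\pi(a|w)B_z\big((r(z)-g)\one+h_{wz}\big),
\]
so $h_w\in U$. The rows of $GB_z$ lie in $W$. By Lem.~\ref{lem:psr}, the vectors $\alpha_w=\Sigma^+Gh_w$ therefore solve~\eqref{eq:alpha} for $(\theta^*,\pi,g)$. The entries of $G$ are non-negative and sum to one, so $\|\alpha_w\|_\infty\le H/\sigma\le\kappa-1$. By Lem.~\ref{lem:loc}, $(\theta^*,\pi,g)$ is a candidate of the true level.

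Index the completed episodes of the true level by $1,2,\dots$. Any candidate $\theta$ of this level has $\|\theta-\theta_j\|_2\le2\kappa\lambda$, so Lem.~\ref{lem:meas} gives
\[
\big|y_j+\langle\wh x_j,\theta-\theta_j\rangle-\langle x_j,\theta-\theta^*\rangle\big|\le(\kappa^3+2\kappa^4)\nu(n_j)\le3\kappa^4\nu(n_j).
\]
In particular, $(\theta^*,\pi,g)$ is always consistent. Set $\bar x_j=x_j/(6\kappa^4\nu(n_j))$ and $\epsilon_k=\theta_k-\theta^*$. Consistency and the stopping rule give, respectively,
\[
|\langle\bar x_j,\epsilon_k\rangle|\le1\quad(j<k),\qquad\langle\bar x_k,\epsilon_k\rangle\ge\frac{\kappa^5-\kappa^3}{6\kappa^4}\ge\frac\kappa7 .
\]
Also, $\|\epsilon_k\|_2\le2\kappa\lambda\le1$, and $\|\bar x_k\|_2\le\sqrt T$ because $\|q_i\otimes\psi_{w_i}\|_2\le\kappa^2$.

Suppose that $\kappa^2$ episodes are completed. Let $\Gamma_k=I+\sum_{j<k}\bar x_j\bar x_j^\top$. Then $\epsilon_k^\top\Gamma_k\epsilon_k\le k\le\kappa^2$, and Cauchy--Schwarz gives $\bar x_k^\top\Gamma_k^{-1}\bar x_k\ge1/49$. Hence
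\[
(50/49)^{\kappa^2}\le\det\Gamma_{\kappa^2+1}\le(1+\kappa^2T)^d\le(1+T^2)^\kappa .
\]
This forces $\kappa\le50\ln(1+T^2)$, which contradicts $\kappa\ge c_0\iota$. The candidate $(\theta^*,\pi,g)$ is thus available in every execution of step~1. \qed

\subsection{Completing the regret bound}

Consider any episode $k$, of any level $(m_k,\kappa_k)$, possibly unfinished. By the stopping rule and the AM--GM inequality,
\[
y_k\le1+\kappa_k^5\nu(n_k)\le1+\pen(\kappa_k)(n_k+\sqrt T)+\frac{\kappa_k^{10}}{\pen(\kappa_k)}\le\pen(\kappa_k)\,n_k+3\kappa_k^{-5}\sqrt T,
\]
where we used $\kappa_k^{20}\le\sqrt T$. The episode contains $n_k-P_k$ plays, and $\pen(\kappa_k)\le1$. By Lem.~\ref{lem:count},
\[
\sum_{\text{plays of }k}(g-r_t)=y_k+(n_k-P_k)(g-g_k)\le\pen(\kappa)\,n_k+P_k+3\kappa_k^{-5}\sqrt T .
\]
Each value $\kappa'\ge8$ of $\kappa_k$ occurs in at most $\kappa'^3$ episodes, so the last terms sum to at most $\sqrt T$. A probe lasts at most $\log_2T$ steps. With probability at least $1-\delta/(6D)$, there are at most $2\sqrt T+c\iota$ probes in total. Adding the warm-up,
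\[
Tg-\sum_{t=1}^Tr_t\le3T_0+\kappa^{15}\sqrt T+\sqrt T+(1+\log_2T)(2\sqrt T+c\iota)\le\kappa^{20}\sqrt T .
\]
This proves Thm.~\ref{thm:oracle}. \qed

\section{Proof of Thm.~\ref{thm:steady}}\label{app:steady}

In this appendix, norms and distances are $\ell_1$, and $O(\cdot)$ hides constants that depend only on $M$. The \emph{excess} of a sequence of steps is the sum of $r_t-g^*$ over them. For any row vector $v$ and action $a$, we have
\begin{equation}\label{eq:nonexp}
\sum_o\|vB_{a,o}\|\le\|v\|,\qquad\sum_ovB_{a,o}\one=v\one .
\end{equation}

\subsection{A maximally blind optimal process}

Deterministic policies are maps from finite observation sequences to actions. They form a compact metrizable space. A \emph{plan of order $k$} is a pair $\xi=(\pi,\Lambda)$, where $\pi$ is a deterministic policy and $\Lambda$ is a $k\times S$ matrix whose first row $b$ is a probability vector. Let $\P_\xi$ be the law of the letters when $\pi$ is started from $b$, and let $\calN_\xi$ be the row space of $\Lambda$. After a word $w$ with $\P_\xi(w)>0$, the plan becomes
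\[
\xi_w=\big(\pi_w,\ \Lambda B_w/\P_\xi(w)\big).
\]
This defines a Markov chain on plans. It maps bounded continuous functions to bounded continuous functions, since an update is undefined only where its probability vanishes. Consequently, weak limits of occupation measures over horizons tending to infinity are invariant laws.

The expected one-step reward is continuous in $\xi$. Its mean under an invariant law is at most $V_n/n$ for all $n$, hence at most $g^*$. We call an invariant law \emph{optimal} if this mean equals $g^*$. An optimal law of order $1$ exists: take a limit of the $n$-step occupation measures of plans that attain $V_n\ge ng^*$.

\begin{lemma}\label{lem:rigid}
Let $\xi=(\pi,\Lambda)$ be in the support of an invariant law, and let $a$ be the first action of $\pi$. For all $v\in\calN_\xi$ and all letters $z=(a,o)$,
\[
\|vB_z\|=\P_\xi(z)\,\|v\|\qquad\text{and}\qquad vB_z\one=\P_\xi(z)\,v\one .
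\]
\end{lemma}

\begin{proof}
Fix $c\in\R^k$ and consider one transition $\Lambda\to\Lambda'$ of the stationary chain. Let $X=\|c\Lambda\|$ and $X'=\|c\Lambda'\|$. By~\eqref{eq:nonexp}, $\E[X'|\xi]\le X$. The function $\varphi(x)=x/(1+x)$ is bounded, strictly increasing and strictly concave, and $\E\varphi(X')=\E\varphi(X)$. By Jensen's inequality, $X'=X$ almost surely. This is the first identity when $\P_\xi(z)>0$. These letters already account for all of $\|c\Lambda\|$ in~\eqref{eq:nonexp}, so $c\Lambda B_z=0$ for the others.

It follows that $c\Lambda\one/(1+X)$ is a bounded martingale. Its second moment is constant by stationarity, so its increments vanish. This is the second identity. For each $c$, both identities hold almost surely and are continuous in $\xi$. They therefore hold on the support.
\end{proof}

Let $k\le S$ be the largest order for which there is an optimal law $\mu$ under which $\Lambda$ has rank $k$ almost surely. By Lem.~\ref{lem:rigid}, the norm $c\mapsto\|c\Lambda\|$ is conserved along the chain. For some $K$, the set of plans with $\|c\|/K\le\|c\Lambda\|\le K\|c\|$ for all $c$ is thus invariant and has positive measure. We condition $\mu$ on this set. The result is still optimal, because neither the set nor its complement can have mean reward above $g^*$.

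Let $\calK$ be the support of $\mu$. It is compact and all its plans have rank $k$. It is also closed under transitions of positive probability, by invariance and continuity. Iterating Lem.~\ref{lem:rigid}, for every $\xi=(\pi,\Lambda)\in\calK$ and every word $w$ whose actions follow $\pi$,
\begin{equation}\label{eq:blind}
vB_w\one=(v\one)\,\P_\xi(w)\qquad\text{for all }v\in\calN_\xi .
\end{equation}

For $\xi\in\calK$ and any row vector $v$, define $\Delta_t=\dist(vB_w,\calN_{\xi_w})/\P_\xi(w)$, where $w$ consists of the first $t$ letters. Since $\calN_\xi B_w\subseteq\calN_{\xi_w}$, this process depends on $v$ only modulo $\calN_\xi$. By~\eqref{eq:nonexp}, it is a supermartingale under $\P_\xi$, and so is $\sqrt{\Delta_t}$.

\begin{lemma}\label{lem:contract}
There are $\eta\in(0,1)$ and $n_0$ such that, for all $n\ge n_0$, all $\xi\in\calK$ and all $v$,
\[
\E_\xi\Big[\sum_{t=1}^n(r_t-g^*)\Big]\ge-\eta n\quad\Longrightarrow\quad\E_\xi\sqrt{\Delta_n}\le(1-\eta)\sqrt{\Delta_0}.
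\]
\end{lemma}

\begin{proof}
Otherwise, for each $j\ge2$ there is a counterexample $(n,\xi,v)$ with $n\ge j$ and $\eta=1/j$. We may assume that $\|v\|=\Delta_0=1$. For all $t\le n$ we then have $\E\sqrt{\Delta_t}\ge1-1/j$ and $\E\Delta_t\le1$, so $\E(\sqrt{\Delta_t}-1)^2\le2/j$.

Append $v$ to $\Lambda$ as an extra row, and consider the $n$-step occupation measure of the resulting plan of order $k+1$. The extra row has expected norm at most one at all times, so these measures are tight. Any limit point as $j\to\infty$ is an optimal law. The distance from the last row to the span of the others is continuous on $\calK\times\R^S$, so it equals one almost surely in the limit. The limit thus has rank $k+1$, which contradicts the choice of $k$.
\end{proof}

\subsection{Blocks and clean words}

Fix $\ell\ge n_0$ with $V_\ell\le\ell(g^*+\eta/100)$, and group the steps in \emph{blocks} of length $\ell$. Let $\xi_i$ be the plan after $i$ blocks, and let $e(\xi)$ be the expected excess of one block under $\P_\xi$. Then $e\le\eta\ell/100$ and $\int e\,d\mu=0$. A plan is \emph{good} if $e(\xi)\ge-\eta\ell$. Let $J_i$ be the number of good plans among $\xi_0,\dots,\xi_{i-1}$. Stopping times are counted in blocks.

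Let $\delta_s$ be the point mass at $s$. A word $w$ is \emph{clean} for $\xi$ if $\P_\xi(w)>0$ and
\[
\dist(\delta_sB_w,\calN_{\xi_w})\le T^{-2}\,\P_\xi(w)\qquad\text{for all }s\in\Scom .
\]
Set $L_0=\lceil\eta^{-1}\ln(8ST^2)\rceil$.

\begin{lemma}\label{lem:tools}
Let $\xi=(\pi,\Lambda)\in\calK$ and $L\ge1$, and let $w$ be the word formed by the first $L$ blocks.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\tau\le L$ is a stopping time with $\E_\xi\sum_{i<\tau}e(\xi_i)\ge-\eta\ell L/100$, then $\P_\xi(\tau=L,\ J_L<L/2)\le1/25$.
\item $\P_\xi(J_L\ge L_0\text{ and }w\text{ is not clean})\le1/(8T)$.
\item For each clean $w$, let $\Phi_w$ be a function of the subsequent letters with $|\Phi_w|\le\ell T$. Then, for every hidden state $s$,
\[
\Big|\E_s^\pi\big[\one\{w\text{ clean}\}\,\Phi_w\big]-\sum_{w\text{ clean}}\P_s^\pi(w)\,\E_{\xi_w}[\Phi_w]\Big|\le\ell .
\]
\end{enumerate}
\end{lemma}

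\begin{proof}
(a) Let $Y$ count the plans before $\tau$ that are not good. Then $\sum_{i<\tau}e(\xi_i)\le\eta\ell L/100-\eta\ell Y$. So $\E Y\le L/50$, and Markov's inequality applies.

(b) Take $v=\delta_s$. By Lem.~\ref{lem:contract}, $\sqrt{\Delta_{i\ell}}\,(1-\eta)^{-J_i}$ is a supermartingale that starts at a value at most one. Markov's inequality and a union bound over $s$ give the bound $ST(1-\eta)^{L_0}\le1/(8T)$.

(c) Write $\delta_sB_w=v_w+v'_w$ with $v_w\in\calN_{\xi_w}$ and $\|v'_w\|\le T^{-2}\P_\xi(w)$. The contribution of $w$ to the expectation is linear in $\delta_sB_w$. By~\eqref{eq:blind}, $v_w$ contributes $(v_w\one)\E_{\xi_w}[\Phi_w]$, and $|v_w\one-\P_s^\pi(w)|\le\|v'_w\|$. The total error is at most $2\ell T\sum_w\|v_w'\|\le2\ell/T\le\ell$.
\end{proof}

A \emph{walk} consists of uniform actions for a number of steps drawn uniformly from $\{0,\dots,S-1\}$. By irreducibility, there is $p>0$ such that a walk from any state ends in each state with probability at least $p$. If the policy of a plan $\xi$ is started after a walk, every event therefore has at least $p$ times its probability under $\P_\xi$.

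\subsection{Bounding the surplus}

Let $v(\xi)=\max_{\tau\le T}\E_\xi\sum_{i<\tau}e(\xi_i)$, where the maximum is over stopping times. This function is continuous, by backward induction. Let $\bar v=\max_\calK v$.

\begin{lemma}\label{lem:surplus}
$\bar v=O(\ln T)$.
\end{lemma}

\begin{proof}
Let $L=2L_0$. We may assume $\bar v>50\ell L$. Let $\xi$ and $\tau$ attain $\bar v$. Then
\[
\bar v\le\E_\xi\sum_{i<\tau\wedge L}e(\xi_i)+\E_\xi\big[\one\{\tau>L\}\,v(\xi_L)\big].
\]
The second term is at most $\bar v$, so the first is non-negative. The first is at most $\ell L\le\bar v/50$, so the second is at least $0.98\,\bar v$. Hence $\P_\xi(\tau>L,\ v(\xi_L)\ge\bar v/2)\ge0.96$. Let $\mathcal E$ be the event that the first $L$ blocks form a clean word and $v(\xi_L)\ge\bar v/2$. By Lem.~\ref{lem:tools}(a,b), $\P_\xi(\mathcal E)\ge0.96-1/25-1/16\ge1/2$.

Consider the following cycle. Take a walk and run the policy of $\xi$ for $L$ blocks. If $\mathcal E$ occurs, continue until the stopping time that attains $v(\xi_L)$. By Lem.~\ref{lem:tools}(c), the expected excess of the cycle is at least $p\bar v/4-S-\ell L-\ell$, from any hidden state. Cycles have bounded length. If this quantity were positive, repeating the cycle would give $\liminf_nV_n/n>g^*$. Therefore $\bar v\le4(S+\ell L+\ell)/p$.
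\end{proof}

\subsection{Completing the construction}

Let $\beta=\bar v+1$. Define $\phi_0=0$ and $\phi_j(\xi)=\max\{-2\beta,\ e(\xi)+\E_\xi\phi_{j-1}(\xi_1)\}$. Equivalently,
\[
\phi_j(\xi)=\max_{\tau\le j}\E_\xi\Big[\sum_{i<\tau}e(\xi_i)-2\beta\,\one\{\tau<j\}\Big],
\]
so $-2\beta\le\phi_j\le\beta$ on $\calK$ for $j\le T$. Taking $\tau=T$ shows that $\int\phi_T\,d\mu\ge0$. Fix $\xi^*\in\calK$ with $\phi_T(\xi^*)\ge0$.

Starting from $\xi^*$, let $\tau^*$ be the first $i<T$ with $\phi_{T-i}(\xi_i)=-2\beta$, or $T$ if there is none. This stopping time is optimal. Hence $0\le\beta-2\beta\,\P_{\xi^*}(\tau^*<T)$, that is, $\P_{\xi^*}(\tau^*=T)\ge1/2$. Moreover, $\phi_{T-i}(\xi_i)+\sum_{j<i}e(\xi_j)$ is a martingale until $\tau^*$. So for any stopping time $\tau\le\tau^*$, on the event $\{i\le\tau\}$,
\begin{equation}\label{eq:twosided}
\Big|\E_{\xi^*}\Big[\sum_{i\le j<\tau}e(\xi_j)\ \Big|\ \text{first $i$ blocks}\Big]\Big|\le3\beta .
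\end{equation}

Let $L_1=\max\{2L_0,\lceil300\beta/(\eta\ell)\rceil\}$ and $L_2=L_1\lceil\ln(8T)\rceil=O(\ln^2T)$. Cut the run into consecutive \emph{stages} of $L_2$ blocks. A stage \emph{passes} if its word is clean for the plan at its start.

By~\eqref{eq:twosided} and Lem.~\ref{lem:tools}(a), a group of $L_1$ blocks is completed by time $\tau^*$ with fewer than $L_0$ good plans with conditional probability at most $1/25$. A whole stage is therefore completed by time $\tau^*$ with fewer than $L_0$ good plans with probability at most $1/(8T)$. By Lem.~\ref{lem:tools}(b), it is completed without passing with probability at most $1/(4T)$. There are at most $T$ stages, so
\begin{equation}\label{eq:survive}
\P_{\xi^*}(\tau^*=T\text{ and all completed stages pass})\ge1/4 .
\end{equation}

\textbf{The policy.}
The controller repeats the following cycle. It takes a walk, then runs the policy of $\xi^*$ while updating the plan. It ends the cycle at $\tau^*$, or when a letter has probability zero under the current plan, or when a stage does not pass.

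Start the controller from any memory state and any hidden state. Within $S+2\ell L_2$ steps, either the current cycle ends or a new stage begins and passes. In the second case, condition on the hidden state at the start of that stage and apply Lem.~\ref{lem:tools}(c), where $\Phi_w$ is the excess of the rest of the cycle, truncated at any fixed time. By~\eqref{eq:twosided}, $|\E_{\xi_w}\Phi_w|\le3\beta+\ell$, where $\ell$ accounts for an incomplete block. So the expected excess of the current cycle, truncated at any fixed time, is at most
\[
H_0:=S+2\ell L_2+3\beta+2\ell=O(\ln^2T)
\]
in absolute value. The same bound applies to each later cycle, conditionally on the past.

By~\eqref{eq:survive}, each new cycle lasts at least $T$ steps with conditional probability at least $p/4$. The expected number of cycles that meet the next $n\le T$ steps is thus at most $1+4/p$. The expected excess of these steps is therefore at most $(1+4/p)H_0$ in absolute value.

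Finally, the controller induces a policy $\pi$ in the sense of Sec.~\ref{sec:prelim}. Each continuation $\pi_w$ is a mixture of the controller started from its memory states, with weights that depend only on $w$. After an action that the controller would never take, we let it begin a new cycle. Hence~\eqref{eq:steady} holds with $g=g^*$ and $H=O(\ln^2T)$. \qed

\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

Let $x_t$ be the conditional probability that $s_t=1$. It becomes $(x_t+i)/2$ after digit $i$ and $0$ after a payout. Its law depends neither on the actions nor on $\vartheta$, and it is within total variation $(2/3)^{t-1}$ of the law of a stationary variable $x_\infty$. The expected reward is $x_t/3$ under $a$ and $\vartheta/3$ under $b$. Hence $g^*=\frac13\E\max\{x_\infty,\vartheta\}$. The expected regret $R_T(\vartheta)$ of $\mathfrak A_T$ is continuous in $\vartheta$, and
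\begin{equation}\label{eq:lower}
R_T(\vartheta)\ge\frac13\sum_{t=1}^T\E\big[\,|x_t-\vartheta|\ \one\{a_t\text{ is the worse action}\}\big]-1 .
\end{equation}

Suppose that the theorem fails. Then the closed sets
\[
\Theta_j=\{\vartheta:R_T(\vartheta)\le jf(T)\text{ for all }T\},\qquad j\in\mathbb N,
\]
cover $[1/4,3/4]$. By the Baire category theorem, some $\Theta_j$ contains an open interval. Let $x$ be a dyadic number in this interval, with $k$ binary digits. A payout followed by these digits in reverse order leads to belief $x$. So $\P(x_t=x)\ge c:=3^{-k-1}$ for $t\ge k+2$.

Let $\varepsilon=c/(8\sqrt T)$ and $\vartheta_\pm=x\pm\varepsilon$. For large $T$, both values lie in $\Theta_j$. By the chain rule, the KL divergence between the two laws of the trajectory is at most $T(2\varepsilon)^2/(3/16)$. By Pinsker's inequality, their total variation distance is at most $4\varepsilon\sqrt T=c/2$. At belief $x$, action $a$ is worse under $\vartheta_+$ and action $b$ is worse under $\vartheta_-$. For $t\ge k+2$,
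\[
\P_{\vartheta_+}(x_t=x,\ a_t=a)+\P_{\vartheta_-}(x_t=x,\ a_t=b)\ge c/2 .
\]
By~\eqref{eq:lower}, for all large $T$,
\[
2jf(T)\ge R_T(\vartheta_+)+R_T(\vartheta_-)\ge\frac{c^2\,(T-k-1)}{48\sqrt T}-2 .
\]
This contradicts $f(T)=o(\sqrt T)$. \qed

\end{document}
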